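# History-Independent Hashing without LL/SC: Tight Bounds on Cell Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Attiya, Bender, Farach-Colton, Oshman and Schiller built a lock-free hash table whose memory reveals only the current set whenever no update is pending. Its size does not depend on the number of processes, but it needs an idealized LL/SC primitive. We determine the cost of removing that primitive.

For $P$ processes and up to $n$ elements from a universe of size $u$, we give a lock-free table with the same privacy guarantee from reads and compare-and-swap alone. It has $3n$ cells of $O(\log u+\log P)$ bits and no per-process shared memory, and its lookups never write. With a fully random hash function, each operation takes $O(c)$ expected steps in a batch that inserts at most $n$ distinct elements and has at most $c\le P$ updates per element.

We then prove that dependence on $P$ is unavoidable, provided that a stalled insertion stops counting against the capacity once its element has been deleted. The lower bound allows arbitrary single-cell read-modify-write primitives and arbitrary encodings. It holds for obstruction-free dictionaries, with or without history independence. For $O(n)$ cells and $u\ge n^3$, the optimal cell width is therefore $\Theta(\min\{\log u+\log P,\ n\log u\})$, against $\Theta(\log u)$ with LL/SC.

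## 1 Introduction

A data structure is *history independent* if someone who inspects its memory learns its contents and nothing else about the operations that produced them [18, 19]. Sequential hash tables achieve this at little cost [10, 19]. Concurrency makes it harder, because common means of synchronization, such as version numbers, are themselves records of the past.

Attiya, Bender, Farach-Colton, Oshman and Schiller [5] asked for a lock-free hash table with linearly many cells of $O(\log u)$ bits, regardless of how many operations run concurrently. They required *state-quiescent history independence* (SQHI): whenever no update is pending, the memory depends only on the current set. They built such a table using load-link/store-conditional (LL/SC).

LL/SC remembers, for each process, whether a cell has been written since that process loaded it. This record is neither counted as space nor shown to the observer, and common hardware does not provide it in the form that the table needs [6, 7]. Compare-and-swap (CAS) keeps no such record. A delayed CAS can therefore succeed after a cell has changed and changed back, which is the *ABA problem*.

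Bencivenga, Habashi and Woelfel [7] recently ran the table of [5] on a randomized emulation of LL/SC from CAS and fetch-and-add. This uses $\Theta(P)$ additional cells. It also loses SQHI, since a pending lookup now leaves a trace in memory. They argue that any emulation of LL/SC would cause the same loss for that table.

**Our goal.** We study the following question.

> Can a lock-free SQHI hash table be built from CAS, and can its size remain independent of the number of processes?

**Our results.** The answer to the first half is yes.

**Theorem 1.** *For $n\le u$, there is a linearizable hash table for $P$ processes that uses only reads and CAS on $3n$ cells of $O(\log u+\log P)$ bits. It is lock-free and SQHI as long as the set has at most $n$ elements. Lookups only read. Processes have no identifiers and retain nothing between operations.*

*Suppose further that the operations are fixed in advance, the hash function is fully random, and the scheduler knows the hash function.*

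*(a) If at most $n$ distinct elements are inserted and each element has at most $c$ updates, where $1\le c\le P$, then every operation takes $O(c)$ expected steps.*

*(b) If the operations, however many, involve at most $n$ distinct elements, and at most $c$ operations on any one element are pending at a time, then the expected amortized step complexity is $O(c^2)$.*

Part (a) matches the bound that [5] proves for a batch of operations with LL/SC, and it holds for each operation separately. As in [5], the hash function is not counted as space. Our cells hold several elements each, and we have not optimized the constant in their width.

The construction does not emulate LL/SC. It allows stale CAS steps to succeed, and makes a structural change wait for more successful steps than the stale processes could supply.

The answer to the second half of the question is no, and history independence is not the cause. We say that a dictionary has *capacity $n$* if it works whenever at most $n$ elements are in use. A stalled insertion stops counting once its element has been deleted, and counts again if it resumes. Section 2 gives the exact definition. The next theorem also covers the usual bounded dictionary, in which an insertion may answer "full" only if the set has at least $n$ elements.

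**Theorem 2.** *Consider an obstruction-free linearizable dictionary of capacity $n$ over a universe of size $u$, whose updates report whether they changed the set. Suppose its shared memory consists of $m$ cells of $w\ge1$ bits, accessed by arbitrary single-cell read-modify-write primitives. If it supports $P\ge 4um^2 2^{3w}$ processes, then*
$$2^w\ \ge\ \sum_{j=0}^{n-1}\binom{\lceil u/m\rceil}{j}.$$

Thus, with enough processes, nothing does much better than dividing the universe among the cells and making each cell wide enough for the whole set. The theorem places no restriction on the encoding, the running time, or the use of identifiers and private memory. Together, the two theorems determine the optimal width.

**Corollary 3.** *Fix a constant $C\ge3$. Let $n$ be sufficiently large, $u\ge n^3$ and $P\ge2$. The least width with which $Cn$ read-modify-write cells implement an obstruction-free linearizable dictionary of capacity $n$ is*
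$$\Theta\big(\min\{\log u+\log P,\ n\log u\}\big).$$
*This width is attained by a lock-free SQHI implementation from reads and CAS. With LL/SC, the least width is $\Theta(\log u)$ for every $P$.*

In this range, CAS achieves the $O(\log u)$-bit cells sought in [5] exactly when $P\le u^{O(1)}$.

Some condition on capacity is needed in Theorem 2. The CAS-based table of [6], which is not history independent, has width independent of $P$. There, concurrent insertions of a single element can fill the table and make other insertions abort. We do not settle the intermediate convention in which every element with a pending insertion counts against the capacity.

## 2 Preliminaries

**The shared-memory model.** There are $P$ asynchronous processes and $m$ shared cells. Implementations are deterministic once the hash function is fixed. In a *read-modify-write step*, the local state of a process selects one cell. The content of that cell and the local state then determine the new content and the new local state. Reads, writes, CAS, swap and fetch-and-add have this form. LL/SC does not, because its outcome also depends on earlier accesses.

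A *dictionary* stores a subset of a universe $\mathcal U$ of size $u$, initially empty. The *updates* $\mathsf{insert}(v)$ and $\mathsf{delete}(v)$ return *true* if they change the set and *false* otherwise. The operation $\mathsf{lookup}(v)$ reports membership.

An execution is *linearizable* [16] if its completed operations and some of its pending ones can be ordered consistently with this specification and with real time. An implementation is *obstruction-free* if an operation that runs alone returns. It is *lock-free* if infinitely many operations return in every infinite execution.

**Capacity.** An element $v$ is *live* if some $\mathsf{insert}(v)$ has been invoked, and no $\mathsf{delete}(v)$ has run from invocation to response since the latest invocation or step of any $\mathsf{insert}(v)$. Between the operations of a sequential execution, the live elements are exactly the elements of the set.

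An execution is *legal* if at most $n$ elements are live at every point. An implementation has *capacity $n$* if its safety and progress guarantees hold in all legal executions. In the lower bound we additionally allow an insertion to return *full*, leaving the set unchanged, whenever the set has at least $n$ elements. One proof then covers both conventions from the introduction.

**History independence.** An implementation is SQHI [4] if, for each hash function, every set has a canonical memory representation, and the shared memory equals the representation of the current set whenever no update is pending.

## 3 Overview of the Hash Table Construction

The table has cells $A[1],\dots,A[m]$, where $m=3n$, and a hash function $h:\mathcal U\to\{1,\dots,2n\}$. Its canonical layout is that of Robin Hood hashing [12]. From [5] we take the principle that a single cell should be able to certify both the presence and the absence of an element. Our cells do so even while elements are moving, which is why lookups never have to help.

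### 3.1 Cells That Own Intervals

Order the elements by hash value, breaking ties in a fixed way. Add sentinels $e_0<e_1<\dots<e_m$, so that the elements with hash value $i$ lie between $e_{i-1}$ and $e_i$.

A *segment* for cell $i$ is a triple $s=(lo,hi,K)$. Here $lo\le hi\le e_i$ are elements or sentinels, and $K$ is a set of at most two elements of the interval $(lo,hi]$. The segment asserts that $K$ is the part of the set lying in that interval. It is *empty* if $K=\emptyset$, and *settled* if
$$hi=\min(K\cup\{e_i\}).$$
A settled segment either ends at its only element, or is empty and ends at $e_i$. Initially, cell $i$ has the segment $(e_{i-1},e_i,\emptyset)$.

An update changes $K$ in one cell, which may unsettle it. We repair the cell by moving its boundary with the next cell. Let $s,t$ be segments for cells $i,i+1$, and put $b=\min(s.K\cup t.K\cup\{e_i\})$. The pair $(s,t)$ is *productive* if

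- $s.hi=t.lo$ and $s$ is unsettled,
- $b\le t.hi$, and
- at most two elements of $s.K\cup t.K$ exceed $b$.

For a productive pair, $\mathrm{bal}_i(s,t)$ is the pair of segments with intervals $(s.lo,b]$ and $(b,t.hi]$, with the elements divided accordingly. Its first segment is settled. For any other pair, $\mathrm{bal}_i(s,t)=(s,t)$.

### 3.2 Moving a Boundary

The *state* of a cell is $\mathsf{Idle}(s)$, $\mathsf{Req}(s)$, $\mathsf{Ack}(s)$ or $\mathsf{Hold}(s,t)$. All cells start idle. For $1\le i<m$, *edge $i$* joins cells $i$ and $i+1$. Its boundary moves through five rules, each of which changes one cell.

| Rule | Cell $i$ | Cell $i+1$ | Effect |
|---|---|---|---|
| R1 | $\mathsf{Idle}(s)$ | $\mathsf{Idle}(t)$, with $(s,t)$ productive | cell $i$ becomes $\mathsf{Req}(s)$ |
| R2 | $\mathsf{Req}(s)$ | $\mathsf{Idle}(t)$ | cell $i+1$ becomes $\mathsf{Hold}(\mathrm{bal}_i(s,t))$ |
| R3 | $\mathsf{Req}(s)$ | $\mathsf{Hold}(s',t')$ | cell $i$ becomes $\mathsf{Ack}(s')$ |
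| R4 | $\mathsf{Ack}(s)$ | $\mathsf{Hold}(s',t')$ | cell $i+1$ becomes $\mathsf{Idle}(t')$ |
| R5 | $\mathsf{Ack}(s)$ | not $\mathsf{Hold}$ | cell $i$ becomes $\mathsf{Idle}(s)$ |

The function $\mathrm{Next}_j$ takes states of cells $j-1,j,j+1$. If a matching rule changes cell $j$, it returns the resulting state, preferring edge $j-1$ to edge $j$. Otherwise it returns $\bot$. Nonexistent cells and edges are ignored throughout.

An *edit* adds or removes one element in the segment of an idle cell. A *transition* is an edit or an application of a rule. The *view* of $\mathsf{Hold}(s,t)$ is $(s.lo,\ t.hi,\ s.K\cup t.K)$. The view of any other state is its segment.

### 3.3 Outvoting Stale Steps

A delayed edit is harmless, since the cell's own content justifies it. A delayed rule is dangerous, since it relies on a neighbor that may have changed in the meantime.

Before applying a rule, a process therefore *registers* at the cell by incrementing a counter stored there. Registered processes vote on the next state, rereading the neighbors before each vote. Nobody may deregister while votes are outstanding. With $r$ processes registered, a change needs $r+1$ supporting steps. Some process must then have supported it twice, and the reads between its two steps are recent. No process needs to know which one did so.

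Voting is only a fallback. Each cell also has an *age*, a version number that resets when the last process deregisters and saturates at
$$T=17n(n+1)P+1.$$
Below $T$, the age already rules out ABA, and one CAS suffices.

## 4 Code and Proof for the Hash Table

A cell is a tuple $\langle state,count,age,prop,tally\rangle$, whose last four fields are initially $0,0,\bot,0$. The field $prop$ holds a proposed state, and $tally$ counts the net votes for it. An update keeps two private sets: the edges $E$ that it must examine, and the cells $J$ at which it is registered.

```
Search(v):
 1  i ← h(v)
 2  loop
 3     W ← A[i];  y ← view(W.state)
 4     if v ≤ y.lo then i ← h(v)
 5     else if v > y.hi then i ← i+1
 6     else return (i, W, whether v ∈ y.K)

lookup(v):
 7  return the third component of Search(v)

insert(v) and delete(v):
 8  E ← ∅;  J ← ∅
 9  loop
10     (i, W, found) ← Search(v)
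11     if (inserting and found) or (deleting and not found) then
           result ← false; break
12     if W.state = Idle(s) and (deleting or |s.K| ≤ 1) then
13         if Commit(i, W, Idle(s with v added or removed)) then
               result ← true; break
14     else
15         while i ≤ m and A[i].state is Req, Ack, or Idle with two elements do
               i ← i+1
16         if i ≤ m then add edge i−1 to E else add all edges to E
17         Drain()
18  Drain()
19  while J ≠ ∅ do
20     pick j ∈ J;  W ← A[j]
21     if W.tally > 0 then { Work(j); Drain() }
22     else if CAS(A[j], W, W with count−1, and age 0 if count becomes 0) then
           remove j from J
23  return result

Commit(j, W, g):
24  a ← 0 if W.count = 0, and min(W.age+1, T) otherwise
25  if CAS(A[j], W, ⟨g, W.count, a, ⊥, 0⟩) then
        add edges j−1 and j to E; return true
26  return false

Drain():
27  while E ≠ ∅ do
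28     remove an edge i from E;  read A[i] and A[i+1]
29     if a rule matches the two states read and changes cell j then Work(j)

Work(j):
30  loop
31     W ← A[j]
32     g ← Next_j(A[j−1].state, W.state, A[j+1].state)
33     if g = ⊥ and W.tally = 0 then return
34     if j ∉ J then                                        ▷ register
35         if CAS(A[j], W, W with count+1) then add j to J
36     else if W.tally > 0 and W.prop ≠ g then              ▷ vote against
37         CAS(A[j], W, W with tally−1, and prop ⊥ if tally becomes 0)
38     else if W.age < T or W.tally = W.count then Commit(j, W, g)
39     else CAS(A[j], W, W with prop g and tally+1)         ▷ vote for g
```

Inspection of the CAS instructions gives the following facts.

- The field $count$ equals the number of registered processes.
- We have $0\le tally\le count$, and $prop=\bot$ exactly when $tally=0$.
- If $count=0$, then the last four fields have their initial values.

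A state takes $O(\log u)$ bits, so a cell takes $O(\log u+\log P)$ bits.

### 4.1 Proving That Rules Are Applied in Order

**Lemma 4.** *Suppose Line 38 changes the state of cell $j$ to $g$. Then $g$ results from a rule that matched cell $j$ and one of its neighbors at some moment since the previous transition of cell $j$ (or since the start, if there was none).*

*Proof.* Let $W$ be the expected value of the successful CAS.

Suppose $W.age<T$. The process was registered from before it read $W$ until its CAS, so the age was not reset in that interval. A transition would have raised the age above $W.age$ and made the CAS fail. Hence there was no transition, and the reads in Line 32 supply the required moment.

Otherwise $W.tally=W.count=r\ge1$ and $W.prop=g$. Consider the last step that raised the tally from 0 to 1. From then until the commit, the tally is positive. So in this interval the cell has no transition, nobody deregisters from it, and its proposal remains $g$.

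Counting its first and last steps, the interval contains at least $r$ votes for $g$ and the commit. These $r+1$ steps were all taken by processes that are still registered at the commit, and there are only $r$ of those. One process therefore took two of the steps. Between them it executed Lines 31–32 and obtained $g$, which supplies the required moment. ∎

Define the *stage* of edge $i$ as follows.

| Stage | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Cell $i$ | $\mathsf{Idle}$ or $\mathsf{Hold}$ | $\mathsf{Req}$ | $\mathsf{Req}$ | $\mathsf{Ack}$ | $\mathsf{Ack}$ |
| Cell $i+1$ | not $\mathsf{Hold}$ | not $\mathsf{Hold}$ | $\mathsf{Hold}$ | $\mathsf{Hold}$ | not $\mathsf{Hold}$ |

**Lemma 5.** *Every edge is always in one of these stages. Rule R$k$ is applied to it only in stage $k-1$, and moves it to stage $k\bmod5$. When one of R2–R5 is applied, it matches the current states of both cells and has the effect prescribed for those states.*

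*Proof.* Edits and rules of other edges do not affect the stage. We use induction on time. Suppose R$k$ is applied to cell $j$. By Lemma 4, it matched at some moment after the previous transition of cell $j$, and the edge was then in stage $k-1$. By induction, only R$k$ could have ended that stage, and this would have been a transition of cell $j$. So the edge is still in stage $k-1$.

For R2, R3 and R4, the neighbor was in $\mathsf{Req}$, $\mathsf{Hold}$ and $\mathsf{Ack}$, respectively. Only a rule of this edge can change that state, so it is unchanged. For R5, stage 4 is all that the rule requires. ∎

### 4.2 Linearizability

Define the segment $own_i$ *owned* by cell $i$ as follows. If cell $i+1$ is in $\mathsf{Hold}(s,t)$, then $own_i=s$. Otherwise $own_i$ is the last segment appearing in the state of cell $i$. Let $S=\bigcup_i own_i.K$, and let $view_i$ be the view of cell $i$.

**Lemma 6.** *The following hold at all times.*

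*(a) Owned segments change only by edits and by R2, which replaces $(own_i,own_{i+1})$ with its image under $\mathrm{bal}_i$. Their intervals partition $(e_0,e_m]$ in order.*

*(b) $view_i.K=S\cap(view_i.lo,\,view_i.hi]$.*

*(c) $view_i.lo\le e_{i-1}$, $\ view_{i+1}.lo\le view_i.hi$, and $view_m.hi=e_m$.*

*Proof.* (a) By Lemma 5, the cell after an idle cell is not in $\mathsf{Hold}$, so an idle cell owns its segment. Edits and R2 therefore act as stated. Rules R1 and R5 keep the segment. Rules R3 and R4 copy the two segments of a $\mathsf{Hold}$ state to the cells that already own them. The intervals form a partition initially, and edits and $\mathrm{bal}_i$ preserve this.

(b) If cell $i$ is in $\mathsf{Hold}$, its view is the union of $own_{i-1}$ and $own_i$. Otherwise its view is $own_i$, unless edge $i$ is in stage 2. In that case its view is the segment that it owned just before R2. The interval of that segment lies within those now owned by cells $i$ and $i+1$. Neither cell has been idle since R2, so $S$ has not changed there.

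(c) In each of these cases, $view_i.lo\le own_i.lo\le e_{i-1}$. Unless edge $i$ is in stage 2, we have $view_i.hi=own_i.hi$, which gives the other two claims. In stage 2, we have $view_{i+1}.lo=view_i.lo\le view_i.hi$. ∎

By (c), a search never leaves the array.

**Lemma 7.** *The table is linearizable, and $S$ is its current set. In a legal execution, $|S|\le n$ at all times.*

*Proof.* Linearize an update that performs an edit at that edit. Linearize every other completed operation at the last read of its last search. By Lemma 6(a), only edits change $S$. By Lemma 6(b), each response is correct at the chosen step. For an edit, this uses the fact that the cell contains $W$ when the CAS succeeds.

Suppose $v\in S$. No $\mathsf{delete}(v)$ has run entirely after the edit that last added $v$, since it would have removed $v$. Hence $v$ is live. ∎

### 4.3 History Independence

For $Z\subseteq\mathcal U$, define
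$$\beta_0(Z)=e_0,\qquad \beta_i(Z)=\min\big(\{e_i\}\cup\{v\in Z: v>\beta_{i-1}(Z)\}\big).$$
In the canonical representation of $S$, cell $i$ is idle, has the interval $(\beta_{i-1}(S),\beta_i(S)]$, and lists the elements of $S$ in that interval. Its other fields have their initial values.

**Lemma 8.** *If $|S|\le n$ and no rule matches at any edge, then every cell has its canonical state.*

*Proof.* Suppose some cell is not idle, and take the last such cell. If it is in $\mathsf{Hold}$, then R3 or R4 matches on its left. Otherwise R2 or R5 matches on its right. So all cells are idle, and no adjacent pair is productive.

Next, every empty segment is settled. If not, take the last cell $j$ whose segment is empty and unsettled. We have $j<m$, since $own_m.hi=e_m$. The pair at edge $j$ has at most two elements, so it can be unproductive only because $b>own_{j+1}.hi$. But then $own_{j+1}$ is empty and ends before $e_j$. It is thus unsettled, contradicting the choice of $j$.

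Now suppose cell $j$ is unsettled, and hence nonempty. If $j<m$, the pair at edge $j$ can be unproductive only by having four elements. Then cell $j+1$ has two elements and is also unsettled. Continuing in this way, cell $m$ is unsettled and contains an element $v$. For $2n\le i<m$ we have $own_i.hi<v<e_i$, so $own_i$ would be unsettled if it were empty. All of the cells $2n,\dots,3n$ are therefore nonempty, contradicting $|S|\le n$.

So all segments are settled, and induction on $i$ gives $own_i.hi=\beta_i(S)$. ∎

**Lemma 9.** *If no update is pending and $|S|\le n$, then the memory is canonical.*

*Proof.* Nobody is registered, so all auxiliary fields have their initial values. Suppose a rule matches at edge $i$ and would change cell $j$. No rule matches initially, so cell $i$ or cell $i+1$ has had a transition. Consider the last one.

The update that made this transition added edge $i$ to $E$, and examined the edge in Drain before returning. It found the two current states and called Work($j$). Every iteration of that call computed $g\ne\bot$, so the call cannot have returned. This is a contradiction. Hence no rule matches, and Lemma 8 applies. ∎

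### 4.4 Lock-Freedom

We bound the number of successful CAS steps, and then the work between them. Both bounds are stated for parts of the table, so that they also serve in Section 4.5.

Cell $j$ is a *wall* of an execution if $own_j$ is always empty and always ends at $e_j$. A wall never enters $\mathsf{Req}$ or $\mathsf{Ack}$, and no rule of edge $j$ matches any of its states. Neither a search nor the scan in Line 15 moves past it.

A *region* is either the whole table or, provided that cell $m$ is a wall, an interval of cells that ends at a wall and begins at cell 1 or just after a wall. Let $B$ be a region. An operation on $v$ *belongs* to $B$ if $h(v)\in B$. Such an operation applies CAS only in $B$, adds to $E$ only edges touching $B$, and is unaffected by the cells outside $B$. No other operation applies CAS in $B$.

**Lemma 10.** *Let $B$ be a region of $L$ cells. Suppose at most $k$ updates apply CAS in $B$, and at most $\kappa$ of them are pending at a time. Then $B$ has at most $17kL$ transitions, $O(kL)$ registrations and deregistrations, and $O(\kappa kL)$ votes.*

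*Proof.* Assume $k\ge1$.

*Transitions.* Give the cells of $B$ the weights $L,L-1,\dots,1$ from left to right. Let $\Phi$ be the total weight of the cells that own unsettled segments. Initially $\Phi=0$. Each of the at most $k$ edits raises $\Phi$ by at most $L$. A productive R2 settles its left cell and can unsettle only its right cell, so it lowers $\Phi$. There are thus at most $kL$ productive applications of R2.

Consider an unproductive R2 at edge $i$. The preceding R1 matched at some moment in the preceding stage 0, when the pair was productive. The segment of cell $i$ has not changed since that moment, so $own_{i+1}$ has. Charge the R2 to such a change, which is an edit of cell $i+1$ or a productive R2 at edge $i+1$. Different cycles of edge $i$ through its stages give disjoint time intervals, so nothing is charged twice.

Hence R2 is applied at most $kL+(k+kL)\le3kL$ times. Each application belongs to a cycle of at most five transitions, and each edge has at most one R1 that is not followed by R2. Including edits, the number $X$ of transitions is at most $15kL+L+k\le17kL$.

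*Registrations.* Before Line 19, an update registers at most once at each cell. Afterwards it registers at most once per edge removed from $E$, and each of its transitions adds at most two edges. This gives at most $kL+2X$ registrations, and no more deregistrations than that.

*Votes.* Call a vote *stale* if $B$ had a transition between the voter's read in Line 31 and its CAS. There are at most $\kappa X$ stale votes.

For each cell $j$, divide time into periods at the transitions of cell $j$ and of its neighbors in $B$. There are at most $L+3X$ periods in total. Within a period, $\mathrm{Next}_j$ of the current states has a fixed value $g$. Let the *score* of the cell be $tally$ if $prop=g$, and $-tally$ otherwise. The score lies in $[-\kappa,\kappa]$. A vote that is not stale raises it by one, and a stale vote lowers it by at most one. The total number of votes is therefore at most $2\kappa(L+3X)+2\kappa X$. ∎

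**Lemma 11.** *Consider a time interval in which $|S|\le n$ and no CAS succeeds in a region $B$ of $L$ cells. Each operation belonging to $B$ takes $O(L)$ steps in this interval.*

*Proof.* The cells of $B$ do not change. A CAS whose expected value was read during the interval would succeed, so the operation attempts no such CAS.

By Lemma 6(c), a search that starts or restarts during the interval does not restart again. Searches and scans therefore take $O(L)$ steps. So does a call to Drain, because $|E|\le L+1$ and every iteration of Work either returns or attempts a CAS. A complete iteration of the loop at Line 19 would attempt a CAS. It remains to show that a complete iteration of the loop at Line 9 either breaks or attempts a CAS.

This is clear unless the iteration reaches Line 15. There are then three cases.

1. The scan stops at a cell $i$ in $\mathsf{Hold}$. Then R3 or R4 matches at edge $i-1$.
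2. The scan stops at an idle cell $i$ with at most one element. Then it has passed cell $i-1$. If that cell is in $\mathsf{Req}$ or $\mathsf{Ack}$, then R2 or R5 matches. If it is idle with two elements, the pair is productive and R1 matches.
3. The scan passes cell $m$. Then $B$ is the whole table and cell $m$ is unsettled, so some rule matches by Lemma 8.

In each case, Drain finds a matching rule and calls Work, which attempts a CAS. ∎

Lock-freedom follows. Suppose only finitely many operations return in an execution with $|S|\le n$ throughout. Then only finitely many are invoked. By Lemma 10 for the whole table, only finitely many CAS steps succeed. By Lemma 11, the execution is finite.

### 4.5 Step Complexity

Let $Z$ be a set of at most $n$ elements, independent of $h$, that contains every element ever inserted. Write $\beta_i=\beta_i(Z)$, and call cell $i$ a *gap* if $\beta_i=e_i$. Cell $m$ is a gap, since otherwise $\beta_{2n},\dots,\beta_{3n}$ would be $n+1$ distinct elements of $Z$. Cut the table after every gap, and call the pieces *blocks*. Exactly $L-1$ elements of $Z$ hash into a block of $L$ cells.

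**Lemma 12.** *Every block is a region. For every $v\in\mathcal U$, the length $L$ of the block containing $h(v)$ satisfies $\mathbb E[L^4]=O(1)$.*

*Proof.* We claim that $own_i.hi\ge\beta_i$ always holds. It holds initially. A productive R2 sets $own_i.hi$ either to $e_i$ or to an element of $Z$ greater than $own_i.lo\ge\beta_{i-1}$, which preserves the claim. For a gap $j$, it follows that $own_j.hi=e_j$ and $own_j.K\subseteq Z\cap(\beta_{j-1},e_j]=\emptyset$. So every gap is a wall.

Condition on $h(v)$. If its block has length $\lambda\ge8$, then one of at most $\lambda$ intervals of that length receives at least $\lambda-2\ge3\lambda/4$ elements of $Z\setminus\{v\}$. The expected number in each interval is at most $\lambda/2$. A Chernoff bound gives $\Pr[L=\lambda]\le\lambda e^{-\lambda/24}$. ∎

*Proof of Theorem 1.* Only the step bounds remain.

For (a), let $Z$ be the set of inserted elements. A deletion of an element outside $Z$ only reads. Hence at most $k=c(L-1)$ updates apply CAS in a block of length $L$. By Lemma 10, the block has at most $17c(L-1)L<T$ transitions. No age reaches $T$, so no vote is cast, and $O(cL^2)$ CAS steps succeed in the block. By Lemma 11, each operation belonging to it takes $O(cL^3)$ steps under every schedule. Now apply Lemma 12.

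For (b), let $Z$ consist of all elements that occur in the operations. Suppose $k$ operations belong to a block of length $L$. At most $cL$ of them are pending at a time, so $O(ckL^2)$ CAS steps succeed in the block. Each of these steps falls within at most $cL$ of the operations. By Lemma 11, the operations take
$$O\big(L\,(k+cL\cdot ckL^2)\big)=O(kc^2L^4)$$
steps in total. Charge $O(c^2L^4)$ to each operation and apply Lemma 12. ∎

**The table with LL/SC.** If LL/SC is available, keep only the $state$ field. Updates use LL in Lines 3 and 31, and Commit uses SC. Work returns if $g=\bot$ and otherwise calls Commit. Lemma 4 is then immediate, and the remaining proofs apply with no registrations or votes. This gives a lock-free SQHI table of capacity $n$ with $3n$ cells of $O(\log u)$ bits.

## 5 A Lower Bound for Dictionaries from Read-Modify-Write Cells

The proof of Theorem 2 has three parts. First, we retire processes until no small group can keep any value from reappearing in a cell. Second, we show that the success of an insertion is then decided by one of its own steps. Third, we stop one process in front of each kind of step, which lets us replay the histories of different cells independently. Unless the deciding steps for an element all use one cell, this makes two insertions of that element succeed where only one may.

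Fix an implementation as in Theorem 2, and put
$$D=2^w,\qquad k=2mD^2.$$
Reserve a process $z$ that invokes only deletions. In a *sweep*, $z$ runs alone and deletes every element of $\mathcal U$ in turn. No element is live after a sweep. All executions below are finite and legal, and respect the restriction on $z$. There is *room for $v$* if $v$ is live or fewer than $n$ elements are live. This is exactly the condition under which an $\mathsf{insert}(v)$ may legally take a step.

### 5.1 Retiring Processes

Let $F$ be a set of processes that does not contain $z$. An *$F$-extension* of an execution $\alpha$ is an execution $\alpha\gamma$ such that no member of $F$ acts in $\gamma$. Let $\mathcal R(\alpha,F)$ be the set of triples $(v,\ell,a)$ such that some $F$-extension of $\alpha$ ends with value $a$ in cell $\ell$ and with room for $v$.

**Lemma 13.** *There are $\alpha$ and $F$, with $|F|\le kumD$, such that*
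$$\mathcal R(\alpha',F\cup G)=\mathcal R(\alpha,F)$$
*for every $F$-extension $\alpha'$ of $\alpha$ and every set $G$ of at most $k$ processes other than $z$.*

*Proof.* The left side is always contained in the right side. Start with the empty execution and $F=\emptyset$. While some $\alpha'$ and $G$ make the containment strict, replace $(\alpha,F)$ with $(\alpha',F\cup G)$. There are only $umD$ triples, so this happens at most $umD$ times. ∎

Fix this $F$, and write $\mathcal R=\mathcal R(\alpha,F)$. The lemma remains true, with the same $\mathcal R$, if $\alpha$ is replaced by any of its $F$-extensions. The members of $F$ will never run again, but their pending operations could still be linearized. We next remove this possibility.

**Lemma 14.** *We can choose $\alpha$ so that it ends with no live element and no pending operation outside $F$, and so that for every $F$-extension $\alpha\gamma$, the operations of $\gamma$ are linearizable on their own, starting from the empty set.*

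*Proof.* Call an $F$-extension *quiet* if only members of $F$ have pending operations at its end. Every $F$-extension can be extended to a quiet one. Let $z$ finish its operation and sweep. Then complete the other pending operations outside $F$ one at a time, sweeping after each.

For a quiet extension, let $\mu$ be the least number of pending operations included in any of its linearizations. Since $\mu\le|F|$, some quiet extension $\alpha_1$ attains the maximum value $\mu^*$. The new $\alpha$ is $\alpha_1$ followed by a sweep.

Suppose $\alpha\gamma$ is quiet. Take a linearization with at most $\mu^*$ pending operations, and cut it after the last operation that completed in $\alpha_1$. By real-time order, the first part is a linearization of $\alpha_1$, so it already contains $\mu^*$ pending operations. The second part therefore consists of the sweep followed by the operations of $\gamma$, as required.

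If $\alpha\gamma$ is not quiet, extend it to a quiet execution and use the fact that prefixes of linearizable histories are linearizable. ∎

From now on we consider only $F$-extensions of $\alpha$, and ignore the operations invoked in $\alpha$.

### 5.2 The Step That Decides an Insertion

Consider a pending $\mathsf{insert}(v)$. Imagine running its code from its current local state, and answering each access to a cell $\ell$ with any value $a$ such that $(v,\ell,a)\in\mathcal R$. The insertion is *open* if some finite sequence of such answers makes it return something other than *true*. This property depends only on its local state.

An insertion is *closed* if it has returned *true*, or if it is pending and not open. Every value that an insertion sees in an actual extension is among the permitted answers. Hence a closed insertion stays closed and can only return *true*. A step is *critical* if it turns an open insertion into a closed one. Define
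$$N_v=\#\{\text{closed insertions of }v\}-\#\{\text{deletions of }v\text{ that have returned }true\}.$$

**Lemma 15.** *Suppose all pending operations are insertions, and at most $k$ of them are on $v$. Then $N_v\ge0$. If there is room for $v$, then also $N_v\le1$.*

*Proof.* In a linearization, the successful insertions and deletions of $v$ alternate, beginning with an insertion.

For the upper bound, run the closed pending insertions of $v$ to completion, one at a time. This is legal, and they all return *true*. No deletion is pending, so alternation gives $N_v\le1$.

For the lower bound, call the present moment $t$. Let $G$ be the set of processes running open insertions of $v$. For each of them, fix a sequence of answers that leads to a response other than *true*. We realize these sequences one step at a time. Suppose the next step should find $a$ in cell $\ell$. By Lemma 13, the processes outside $F\cup G$ can run until cell $\ell$ contains $a$ and there is room for $v$. We then schedule that step.

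In the resulting execution, every insertion of $v$ that was invoked by time $t$ and was not closed at $t$ has returned something other than *true*. Take a linearization. Each successful deletion of $v$ that completed by $t$ is preceded by its own successful insertion. By real-time order, this insertion was invoked by $t$, so it was closed at $t$. Hence $N_v\ge0$ at time $t$. ∎

### 5.3 Replaying the History of a Cell

The *type* of a step of $\mathsf{insert}(v)$ records $v$, the cell accessed, its old and new contents, and whether the step is critical. There are at most $k=2mD^2$ types for each $v$.

We will *park* processes just before steps of distinct types. Suppose a parked process is later scheduled when its cell has the recorded old content. It then writes the recorded new content, and its step is critical exactly if the type says so. This is the property of read-modify-write steps that LL/SC lacks.

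A process is *free* if it is not $z$, not in $F$, and not parked. There will always be at least two free processes, because
$$|F|+uk+3\ \le\ 2um^2D^3+2umD^2+3\ \le\ 4um^2D^3\ \le\ P.$$
A *test* is a sequence of at most $n$ insertions of distinct elements, run one at a time by free processes, starting at a point with no live element.

**Lemma 16.** *There is an extension $\alpha^*$ with the following properties.*

*(a) At its end no element is live, and the only pending operations are insertions parked before steps of distinct types.*

*(b) Every insertion in every test from $\alpha^*$ returns true.*

*(c) For every step of every test from $\alpha^*$, some process is parked before a step of the same type.*

*Proof.* We first obtain (a) and (b) from any point at which the pending operations are as in (a). Consider the continuations in which free processes and $z$ run complete operations one at a time, ending with a sweep. Choose one that minimizes $\sum_vN_v$. This is possible because the sum is a nonnegative integer, by Lemma 15.

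Suppose that in a test from this point, the first $j<n$ insertions return *true* and the next one does not. Stop the test there and append a sweep. In any linearization, the set has at least $j+1$ elements at the unsuccessful insertion. Indeed, if that insertion returned *false*, the set contains its element and the $j$ earlier ones. If it returned *full*, the set has at least $n$ elements. The sweep therefore has at least $j+1$ successful deletions, while only $j$ insertions became closed. This contradicts minimality and proves (b).

If (c) fails, run the offending test up to the step of the missing type and park the process there. Then restore (a) and (b). This can happen at most $uk$ times. ∎

Every insertion in a test from $\alpha^*$ has exactly one critical step. It ends closed, by (b). To see that it begins open, let another free process insert the same element immediately before it. That insertion returns *true* by (b). The original insertion, run from the same local state, must then return something else.

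**Lemma 17.** *Let $\sigma$ be a contiguous part of a test from $\alpha^*$ that ends with a critical step of $\mathsf{insert}(v)$ on cell $\ell$. Suppose cell $\ell$ now has the value that it had at the start of $\sigma$, and the processes parked at cell $\ell$ have not moved. Then some of them can take one step each so that $N_v$ increases by one. These steps access only cell $\ell$, and belong to insertions of elements that occur in $\sigma$.*

*Proof.* The steps of $\sigma$ on cell $\ell$ trace a walk through its values. Set the last step aside, erase the cycles from the rest of the walk, and put the last step back. The remaining steps have distinct old values, and hence distinct types. Schedule the processes parked for these types, in order. Each finds its recorded old value and leaves the value needed by the next. Only the last takes a critical step of an insertion of $v$. ∎

We check the legality of these steps each time we apply the lemma.

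### 5.4 Proof of Theorem 2

For each $v$, fix a test from $\alpha^*$ that consists of $\mathsf{insert}(v)$ alone. Let $\ell(v)$ be the cell of its critical step.

We claim that in every test from $\alpha^*$ that inserts $v$, the critical step of that insertion is on $\ell(v)$. Suppose that in some test it is on a cell $\ell'\ne\ell(v)$. Starting from $\alpha^*$, apply Lemma 17 on cell $\ell'$ to the prefix of this test that ends with the critical step. Cell $\ell(v)$ and the processes parked there are untouched. So we can next apply the lemma on cell $\ell(v)$, to the corresponding prefix of the one-operation test.

Only elements of the first test become live, so the execution is legal. We had $N_v\ge0$ at the end of $\alpha^*$, so now $N_v\ge2$. Since $v$ is live, this contradicts Lemma 15 and proves the claim.

Some cell $\ell$ equals $\ell(v)$ for all $v$ in a set $V$ of $\lceil u/m\rceil$ elements. For each $X\subseteq V$ with $|X|\le n-1$, fix a test from $\alpha^*$ that inserts $X$. Let $a_X$ be the value that it leaves in cell $\ell$. We show that these values are distinct.

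Suppose $a_X=a_Y$ and $v\in X\setminus Y$. Extend the test for $Y$ by $\mathsf{insert}(v)$, and let $\sigma$ be this last insertion up to and including its critical step. By the claim, that step is on cell $\ell$. Now start again from $\alpha^*$ and run the test for $X$. Afterwards $N_v\ge1$ and cell $\ell$ contains $a_Y$. Replaying $\sigma$ by Lemma 17 makes no new element live and gives $N_v\ge2$. This again contradicts Lemma 15.

Cell $\ell$ therefore has at least $\sum_{j=0}^{n-1}\binom{|V|}{j}$ possible values. ∎

*Proof of Corollary 3.* One process can insert any set of $n$ elements, and a second process can then recover the set from the memory. Hence $mw\ge\log\binom un$, which gives $w=\Omega(\log u)$ with either kind of primitive.

For read-modify-write cells there are two cases. If $P<4um^22^{3w}$, then $\log P=O(w+\log u)=O(w)$. Otherwise Theorem 2 gives
$$2^w\ge\binom{\lceil u/m\rceil}{n-1}\ge\left(\frac{u^{1/3}}{C}\right)^{n-1},$$
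so $w=\Omega(n\log u)$.

Width $O(\log u+\log P)$ is attained by Theorem 1, whose table has capacity $n$ by Lemma 7. Width $O(n\log u)$ is attained by keeping the sorted set in one cell and updating it with a CAS loop. The LL/SC upper bound is the variant at the end of Section 4. ∎

## 6 Related Work

**History independence.** The notion is due to Micciancio [18] and to Naor and Teague [19]. Hartline et al. [15] connected it to canonical representations. Blelloch and Golovin [10] gave a history-independent linear-probing table, and Shun and Blelloch [21] allowed operations of the same kind to overlap. The fully concurrent definitions come from [4], and the first fully concurrent table is that of [5].

**Replacing LL/SC.** Blelloch and Wei [9] emulate LL/SC from pointer-width CAS with additive space quadratic in the number of processes. The history-independent emulation of [4] adds $P$ bits to each cell. Those of [7, 8] use logarithmic tags together with $\Omega(P)$ further objects. Resetting a tag when an activity counter reaches zero, as we do with the age, appears in [7]. The voting fallback is what lets us dispense with a record of the tags in use.

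**Lower bounds.** The lower bound of [5] shows that wait-free SQHI lookups are obstructed when no single cell determines the membership of an element, under a further condition in the case of LL/SC. That result suggested the form of Theorem 2. The two are incomparable. Theirs needs only two processes and covers LL/SC. Ours needs many processes, but assumes neither wait-freedom, history independence, nor any property of the encoding.

Aghazadeh and Woelfel [2] prove time-space tradeoffs for ABA detection and LL/SC. These do not transfer directly to dictionaries, which need not detect ABA. Aksenov, Koval, Kuznetsov and Paramonov [3] show that a CAS-based bounded queue needs overhead linear in the number of processes, under restrictions on how values are stored. Ovens [20] bounds the space of scannable objects built from bounded base objects. His use of values that become unreachable while certain processes are stopped is the closest precedent for Lemma 13. Parking processes is a covering argument in the style of Burns and Lynch [11], which Fich, Hendler and Shavit [14] applied to conditional primitives.

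**Sources of the construction.** Collecting more copies of a message than could be stale is a known technique for channels that reorder packets [1, 13]. Our voting rule applies it to delayed CAS steps. The five rules elaborate the request-acknowledge handshake of asynchronous circuits. Storing a bound on a node's key range inside the node appears in B-link trees [17].
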